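# Sharp Limits on the Recursive Use of Probabilistic Controlled Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** From every state of an $N$-step $\epsilon$-probabilistic controlled invariant set (PCIS), some controller stays in the set for $N$ steps with probability at least $\epsilon$. This paper determines how much of that guarantee a single controller can offer at all times, conditionally on every history that has not left the set. We take the worst case over Markov controlled processes in which one measurable policy certifies the PCIS, a class that includes all finite systems. For deterministic controllers the answer is exactly $\epsilon^{2-1/N}$. For randomized Markov controllers it tends to $\epsilon^2$ as $N\to\infty$. For randomized controllers with memory it tends to an explicit function $\Psi(\epsilon)>\epsilon^2$, which a random restart rule guarantees at every horizon. As $\epsilon\to1$, the risk $1-\Psi(\epsilon)$ is asymptotic to $(1-\epsilon)/\Omega$, where $\Omega e^{\Omega}=1$ and $1/\Omega=1.7632\ldots$ The matching examples are finite and have at most two inputs per state.

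## I. Introduction

### A. Motivation and Related Work

The guarantee of a robust controlled invariant set renews itself: under one feedback law, what was promised at time $0$ is still promised at time $k$. Gao, Johansson and Xie [1] introduced a stochastic counterpart, the $N$-step $\epsilon$-PCIS. They compute it by iterating a dynamic program for safety probabilities [2], and they name safety-critical control and predictive control as applications.

Such applications run for longer than $N$ steps, and here the analogy with the robust case is incomplete. At time $k$ there is again a good plan for the next $N$ steps. Adopting it, however, means abandoning the plans behind the previous $N-1$ promises. We therefore ask:

> *Given an $N$-step $\epsilon$-PCIS, for which $\beta$ is there one controller that, after every history inside the set, stays for $N$ more steps with probability at least $\beta$?*

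Two obvious controllers give first answers. Replanning at every step guarantees $\epsilon^N$, and in general no more (Example 1). Replaying the optimal plan every $N$ steps guarantees $\epsilon^2$, since a window meets at most two blocks. We know of no earlier improvement on $\epsilon^2$, and of no earlier bound on how much loss is unavoidable.

The difficulty itself has been noticed. Axelrod *et al.* [3] show that a robot which always holds a safe plan need not execute a safe policy. Hashimoto *et al.* [4] use PCISs as run-time shields, and caution that for $N>1$ their certificate does not by itself allow stagewise choices to be composed freely. Wang *et al.* [5] guarantee safety over a moving window for diffusions, assuming a differential inequality and conditioning only on the initial state.

Closest to our requirement are the global window specifications of Bordais *et al.* [6]. They study whether a given finite system can meet such a specification, and observe that memory and randomization may both be needed. Our question is quantitative: which level follows from the PCIS property alone? Table I places these works side by side.

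**Table I. Finite-horizon safety guarantees**

| | Windows | Conditioned on | Type of result |
|---|---|---|---|
| This paper | All | Whole history | Sharp worst-case levels |
| [1], [4] | One | Initial state | Computation of the set |
| [5] | All | Initial state | Sufficient condition |
| [6] | All | Whole history | Decidability and complexity |

### B. Main Contributions and Organization

The first contribution settles the deterministic case at every horizon. Under Assumption 1 below, every $N$-step $\epsilon$-PCIS has a stationary feedback law with level $\epsilon^{2-1/N}$ (Theorem 1). In a finite example, no deterministic controller does better, even with unlimited memory and even on a subset (Theorem 2).

The second contribution is the best horizon-independent level for arbitrary controllers:
$$
\Psi(\epsilon)=\max_{0<\gamma<1}\frac{\gamma}{1+\kappa(\epsilon,\gamma)},\qquad 
\kappa(\epsilon,\gamma)=(1-\gamma)\Big(\frac{\gamma^{\gamma}}{\epsilon}\Big)^{1/(1-\gamma)} . \tag{1}
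$$
Under the same assumption, restarting the plan of [1] at suitable random times guarantees $\Psi(\epsilon)$ (Theorem 3). Every larger level fails in some finite system once $N$ is large, again on every subset (Theorem 4). The gain needs memory as well as randomization, since the worst-case level of randomized Markov policies tends to $\epsilon^2$ (Theorem 5).

Section II fixes the model. Sections III and IV treat deterministic and randomized policies. Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

**Notation.** We write $\mathbf 1$ for the constant function one and $\mathbb 1\{\cdot\}$ for an indicator. Relations between functions hold pointwise on the set $\mathbb Q$ under discussion. Throughout, $0<\epsilon<1$ and $N\ge1$.

## II. System Description and Preliminaries

As in [1], a system is a triple $\mathcal S=(\mathbb X,\mathbb U,T)$ with Borel state and input spaces and a Borel stochastic kernel $T(dy|x,u)$. Inputs at $x$ are taken from a nonempty admissible set $\mathbb U_x$. All policies are universally measurable.

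**Definition 1** (PCIS [1]). A Borel set $\mathbb Q$ is an *$N$-step $\epsilon$-PCIS* if, for each $x_0\in\mathbb Q$, some deterministic Markov policy gives $\Pr\{x_1,\dots,x_N\in\mathbb Q\}\ge\epsilon$.

**Assumption 1.** One deterministic Markov policy serves all $x_0\in\mathbb Q$ in Definition 1.

This holds whenever the dynamic program has an optimal policy. In particular it holds for finite systems, and under the compactness hypothesis used in [1] (see Assumption 1 and Lemma 1 there).

We call this policy *the plan* and write it as $(\nu_N,\dots,\nu_1)$, where $\nu_j$ is applied when $j$ steps remain. Define
$$
K_jf(x)=\int_{\mathbb Q}f(y)\,T(dy|x,\nu_j(x)),\qquad V_0=\mathbf 1,\qquad V_j=K_jV_{j-1}.
$$
Then $0\le V_j\le1$ and $V_N\ge\epsilon$. The operators $K_j$ preserve universal measurability [7, Ch. 7], so all functions and policies constructed below are universally measurable.

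Let $h_k=(x_0,u_0,\dots,u_{k-1},x_k)$ be the history, and let $\xi_0,\xi_1,\dots$ be independent uniform random variables available to the controller. We consider four classes of policies:

- $\mathrm{SD}$ (stationary deterministic): $u_k=\mu(x_k)$.
- $\mathrm{HD}$ (history-dependent deterministic): $u_k=\mu_k(h_k)$.
- $\mathrm{MR}$ (Markov randomized): $u_k=\mu_k(x_k,\xi_k)$.
- $\mathrm{HR}$ (history-dependent randomized): $u_k=\mu_k(h_k,\xi_0,\dots,\xi_k)$.

**Definition 2** (Recursive level). A policy has *recursive level $\beta$ on $\mathbb Q$* if, for all $x_0\in\mathbb Q$ and $k\ge0$,
$$
\Pr\{x_{k+1},\dots,x_{k+N}\in\mathbb Q\mid h_k\}\ge\beta
$$
almost surely on the event $\{x_0,\dots,x_k\in\mathbb Q\}$.

For a class $\Pi$, let $B_N^{\Pi}(\epsilon)$ be the supremum of all $\beta$ with the following property: in every system, every nonempty $N$-step $\epsilon$-PCIS satisfying Assumption 1 admits a policy in $\Pi$ with recursive level $\beta$.

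Our examples consist of a finite set $\mathbb Q$ and an absorbing failure state outside it. We describe them by *named states* and *routes*. A route
$$
x\xrightarrow{\;r,\ \ell\;}y
$$
is an input at $x$. Its first step leads to failure with probability $1-r$. Otherwise the system passes through $\ell-1$ new single-input states of $\mathbb Q$, without further risk, and reaches $y$ at step $\ell$.

From a state inside a route, a named state is reached without risk. It therefore suffices to check Definition 1 at the named states.

## III. Deterministic Policies

### A. A stationary policy

The construction turns the $N$-step inequality $V_N\ge\epsilon$ into a one-step inequality. This device is familiar from finite-step Lyapunov functions [8].

**Theorem 1.** *Let $\mathbb Q$ be an $N$-step $\epsilon$-PCIS satisfying Assumption 1, and put $\lambda=\epsilon^{1/N}$. Let $j(x)$ be the least maximizer of $\lambda^{-j}V_j(x)$ over $1\le j\le N$. Then $\mu(x)=\nu_{j(x)}(x)$ has recursive level $\epsilon^{2-1/N}$ on $\mathbb Q$.*

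*Proof.* Let $H=\max_{1\le j\le N}\lambda^{-j}V_j$. Since $H\ge\epsilon^{-1}V_N\ge\mathbf 1=V_0$, we have $H\ge\lambda^{-j}V_j$ for all $0\le j\le N$. Let $Kf(x)=K_{j(x)}f(x)$. With $j=j(x)$,
$$
KH(x)\ge\lambda^{-(j-1)}K_jV_{j-1}(x)=\lambda H(x),
$$
$$
K\mathbf 1(x)\ge V_j(x)=\lambda^jH(x)\ge\epsilon H(x).
$$
Hence $K^N\mathbf 1\ge\epsilon K^{N-1}H\ge\epsilon\lambda^{N-1}H\ge\epsilon^{2-1/N}$. The probability in Definition 2 equals $K^N\mathbf 1(x_k)$. ∎

### B. A matching example

**Theorem 2.** *For every $N$ and $\epsilon$ there is a finite system, with at most two inputs per state, and a nonempty $N$-step $\epsilon$-PCIS $\mathbb Q$ with the following property. No policy in $\mathrm{HD}$ has recursive level greater than $\epsilon^{2-1/N}$ on any nonempty $\mathbb P\subseteq\mathbb Q$.*

*Proof.* For $N=1$, take the single route $z\xrightarrow{\epsilon,1}z$. For $N\ge2$, put $\lambda=\epsilon^{1/N}$ and take the routes
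$$
z_i\xrightarrow{\lambda,\ 1}z_{i+1}\quad(0\le i\le N-2),\qquad 
z_i\xrightarrow{\lambda^{N-1},\ N-1}c\quad(1\le i\le N-1),
$$
$$
z_{N-1}\xrightarrow{\epsilon,\ N}z_0,\qquad c\xrightarrow{\epsilon,\ N}z_0 .
$$
From $z_i$ with $i\le N-2$, moving to $z_{i+1}$ and then to $c$ takes $N$ steps and succeeds with probability $\lambda^N=\epsilon$. From $z_{N-1}$ and $c$, the route to $z_0$ does the same. So $\mathbb Q$ is an $N$-step $\epsilon$-PCIS.

Let a deterministic policy have a positive recursive level on $\mathbb P$, and start it in $\mathbb P$. Unless it fails, it follows one infinite path, every prefix of which has positive probability. This path stays in $\mathbb P$ because the level is positive. It visits $z_0$ because every cycle in $\mathbb Q$ does. After that visit there are two cases.

- The path takes a route to $c$. The $N$ steps that begin with this route are survived with probability $\lambda^{N-1}\epsilon$.
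- The path runs from $z_0$ to $z_{N-1}$ and takes the route back to $z_0$. The first $N$ of these steps are survived with probability $\lambda^{N-1}\epsilon$.

In both cases the level is at most $\epsilon^{2-1/N}$. ∎

## IV. Extension to Randomized Policies

For a single window, deterministic Markov policies are optimal [1, Remark 2]. This is no longer so when all windows must be served together. We first record the properties of the function in (1).

**Lemma 1.** *The maximum in (1) is attained. The function $\Psi$ is continuous and strictly increasing, and $\epsilon^2<\Psi(\epsilon)<\epsilon$. With $\Omega e^\Omega=1$,*
$$
1-\Psi(\epsilon)\sim\frac{1-\epsilon}{\Omega}\quad(\epsilon\to1),\qquad 
\Psi(\epsilon)\sim\frac{\epsilon}{e\ln(1/\epsilon)}\quad(\epsilon\to0).
$$

*Proof.* See Appendix A. ∎

### A. Random restarts

Let $\gamma$ attain the maximum in (1), and put
$$
d=1-\gamma,\qquad \kappa=\kappa(\epsilon,\gamma),\qquad b=\frac1{1+\kappa}.
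$$
Thus $\Psi(\epsilon)=\gamma b$. The controller below follows the plan, but restarts it just often enough to keep the risk of leaving $\mathbb Q$ before the next restart at most $d$.

**Algorithm 1** (Random restart policy)

1. Set $A_0=S_0=\mathbf 1$ and $q_0=0$.
2. For $j=1,\dots,N$, compute
$$
\bar A_j=K_jA_{j-1},\qquad \bar S_j=K_jS_{j-1},\qquad q_j=\frac{d}{\max\{d,\,1-\bar S_j\}},
$$
$$
A_j=q_j\bar A_j,\qquad S_j=1-q_j(1-\bar S_j).
$$
3. On line, keep a counter $j\in\{0,\dots,N-1\}$, initially $0$.
4. At $x\in\mathbb Q$, with probability $q_j(x)$ apply $\nu_j(x)$ and decrease the counter by one. Otherwise *restart*: apply $\nu_N(x)$ and set the counter to $N-1$.

All these functions take values in $[0,1]$, and $S_j\ge\gamma$ by construction. Here $S_j$ is the probability of staying in $\mathbb Q$ until the next restart. The function $A_j$ is the probability of doing so and also running the counter down to zero. Restarting raises $S_j$ and lowers $A_j$, and the next lemma shows that a weighted geometric mean of the two does not decrease.

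**Lemma 2.** *For $1\le j\le N$ we have $A_j^dS_j^\gamma\ge\bar A_j^d\bar S_j^\gamma\ge V_j$. Moreover,*
$$
b\bar S_N+(1-b)\bar A_N\ge b. \tag{2}
$$

*Proof.* Fix $x$ and let $\phi(q)=q^d\big(1-q(1-\bar S_j)\big)^\gamma$. On $(0,1)$, the derivative $\phi'(q)$ has the sign of $d-q(1-\bar S_j)$. So $q_j$ maximizes $\phi$ on $[0,1]$, and
$$
A_j^dS_j^\gamma=\bar A_j^d\phi(q_j)\ge\bar A_j^d\phi(1)=\bar A_j^d\bar S_j^\gamma .
$$
Since $d+\gamma=1$, Hölder's inequality and induction from $A_0^dS_0^\gamma=V_0$ give
$$
\bar A_j^d\bar S_j^\gamma\ge K_j(A_{j-1}^dS_{j-1}^\gamma)\ge K_jV_{j-1}=V_j .
$$
Now use $V_N\ge\epsilon$ and the bound $s^\gamma(1-s)^d\le\gamma^\gamma d^d$ for $s\in[0,1]$:
$$
\epsilon(1-\bar S_N)^d\le\bar A_N^d\,\bar S_N^\gamma(1-\bar S_N)^d\le\bar A_N^d\,\gamma^\gamma d^d .
$$
Thus $1-\bar S_N\le\kappa\bar A_N$. Since $1-b=\kappa b$, this is (2). ∎

**Theorem 3.** *Let $\mathbb Q$ be an $N$-step $\epsilon$-PCIS satisfying Assumption 1. Then Algorithm 1 has recursive level $\Psi(\epsilon)$ on $\mathbb Q$.*

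*Proof.* Let $W_{t,j}(x)$ be the probability of staying in $\mathbb Q$ for $t$ more steps from state $x$ with counter $j$. For $t\ge1$ and $1\le j\le N$, put $\bar W_{t,j}=K_jW_{t-1,j-1}$. Then
$$
W_{t,0}=\bar W_{t,N},\qquad W_{t,j}=q_j\bar W_{t,j}+(1-q_j)\bar W_{t,N}\quad(1\le j<N).
$$
We show by induction on $t\le N$ that
$$
W_{t,j}\ge bS_j+(1-b)\,\mathbb 1\{t\le j\}\,A_j\qquad(0\le j<N). \tag{3}
$$
For $t=0$ the left side is $1$. Let $1\le t\le N$. Applying $K_j$ to (3) with indices $(t-1,j-1)$ gives
$$
\bar W_{t,j}\ge b\bar S_j+(1-b)\,\mathbb 1\{t\le j\}\,\bar A_j\qquad(1\le j\le N).
$$
For $j=N$ the indicator equals one, so $\bar W_{t,N}\ge b$ by (2). This proves (3) for $j=0$. For $j\ge1$,
$$
W_{t,j}\ge b\,(q_j\bar S_j+1-q_j)+(1-b)\,\mathbb 1\{t\le j\}\,q_j\bar A_j,
$$
which is (3).

In particular, $W_{N,j}\ge b\gamma=\Psi(\epsilon)$ for every value of the counter. Averaging over the counter given $h_k$ completes the proof. ∎

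**Remark 1.** Definition 2 evaluates a window before the current input is drawn. If one also conditions on $u_k$, Algorithm 1 still guarantees $\Psi(\epsilon)\,T(\mathbb Q|x_k,u_k)$, by Theorem 3 at time $k+1$. The worst-case level, however, then equals $\epsilon^{2-1/N}$ for all four classes. Indeed, in the example of Theorem 2, a higher level forbids the routes to $c$, and the second case of that proof applies.

### B. Matching examples

Algorithm 1 uses a single plan and a very simple restart rule. Nevertheless, no controller improves on it uniformly in the horizon.

**Theorem 4.** *Let $\beta>\Psi(\epsilon)$. For every sufficiently large $N$ there is a finite system, with at most two inputs per state, and a nonempty $N$-step $\epsilon$-PCIS $\mathbb Q$ with the following property. No policy in $\mathrm{HR}$ has recursive level greater than $\beta$ on any nonempty $\mathbb P\subseteq\mathbb Q$.*

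*Proof.* See Appendix B. ∎

The memory in Algorithm 1 cannot be removed, even if the policy may depend on time.

**Theorem 5.** *Let $\beta>\epsilon^2$. For every sufficiently large $N$ there is a finite system, with at most two inputs per state, and a nonempty $N$-step $\epsilon$-PCIS on which no policy in $\mathrm{MR}$ has recursive level $\beta$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *For all $N$ and $\epsilon$,*
$$
B_N^{\mathrm{SD}}(\epsilon)=B_N^{\mathrm{HD}}(\epsilon)=\epsilon^{2-1/N}.
$$
*Furthermore,*
$$
\inf_NB_N^{\mathrm{MR}}(\epsilon)=\lim_{N\to\infty}B_N^{\mathrm{MR}}(\epsilon)=\epsilon^2,\qquad
\inf_NB_N^{\mathrm{HR}}(\epsilon)=\lim_{N\to\infty}B_N^{\mathrm{HR}}(\epsilon)=\Psi(\epsilon).
$$

*Proof.* Combine Theorems 1–5 with $\mathrm{SD}\subseteq\mathrm{HD}\cap\mathrm{MR}$. ∎

**Remark 2.** These results say how to set the confidence level in the finite-horizon algorithms of [1] when recursive level $\beta\in(0,1)$ is wanted. For a stationary controller, $\epsilon=\beta^{N/(2N-1)}$ suffices. For a randomized controller, $\epsilon=\Psi^{-1}(\beta)$ suffices.

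Neither value can be lowered, the second in the sense of all large $N$. For smaller $\epsilon$, Theorems 2 and 4 give a set that the iteration in [1] returns unchanged, although no nonempty subset has a controller of the required kind.

## V. Examples

### A. Example 1: Replanning at every step

The receding-horizon controller always applies the first input of an optimal $N$-step plan. On an $N$-step $\epsilon$-PCIS it survives each step with probability at least $\epsilon$, so it has recursive level $\epsilon^N$.

This bound is tight. Let $N\ge2$ and $\epsilon<a<1$, and take
$$
z\xrightarrow{a,\ 1}z,\qquad z\xrightarrow{1,\ N-1}c,\qquad c\xrightarrow{\epsilon,\ N}z .
$$
From $z$, going to $c$ at once survives $N$ steps with probability $\epsilon$. Looping once and then going to $c$ gives $a$. The set is thus an $N$-step $\epsilon$-PCIS, and the loop is the unique optimal first input at $z$. The controller loops forever and survives each window with probability $a^N$, which tends to $\epsilon^N$ as $a\downarrow\epsilon$.

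### B. Example 2: Numerical comparison

The first example of [1] uses $N=5$ and $\epsilon=0.8$. For these parameters the guaranteed recursive levels are as follows.

| Controller | Level |
|---|---|
| Replanning at every step | $0.327\ldots$ |
| Replaying the optimal plan every $N$ steps | $0.64$ |
| Theorem 1 | $0.669\ldots$ |
| Algorithm 1 | more than $0.677$ |

The last entry follows by taking $\gamma=0.87$ in (1). On the system of Theorem 2, Algorithm 1 therefore beats every deterministic controller already at this horizon.

## VI. Conclusion

The guarantee of a finite-horizon PCIS can be made to hold after every history inside the set, at a worst-case cost that we have determined. For small risks, deterministic controllers multiply the risk by $2-1/N$. For long horizons, randomized Markov controllers multiply it by $2$, and general controllers by $1/\Omega=1.7632\ldots$

Two questions remain open. The first is the value of $B_N^{\mathrm{MR}}$ and $B_N^{\mathrm{HR}}$ at a fixed $N\ge2$. The second is whether structured classes, such as linear systems with Gaussian noise, lose less.

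## Appendix A. Proof of Lemma 1

Write $\ell=\ln(1/\epsilon)$, $d=1-\gamma$, $y=\gamma/d$ and $\psi=\gamma/(1+\kappa)$. Then
$$
\kappa=d\,c\,e^{\ell/d},\qquad c=\gamma^{\gamma/d}=(1+1/y)^{-y}\in(1/e,1).
$$
Here $c\to1$ as $\gamma\to0$, and $c\to1/e$ as $\gamma\to1$. So $\psi\to0$ at both ends of the interval, locally uniformly in $\epsilon$. Hence the maximum is attained and $\Psi$ is continuous. It is strictly increasing because $\psi$ is strictly increasing in $\epsilon$.

Differentiation gives $\partial_\gamma\ln\kappa=d^{-2}\ln(\gamma/\epsilon)$. Thus $\kappa$ is smallest at $\gamma=\epsilon$, where it equals $1/\epsilon-1$. It follows that $\psi\le\gamma\epsilon<\epsilon$. At $\gamma=\epsilon$ we have $\psi=\epsilon^2$ and $\partial_\gamma\psi=\epsilon>0$, so $\Psi(\epsilon)>\epsilon^2$.

For the limit $\ell\to0$, put $z=\ell/d-1>-1$. Then
$$
\frac1\psi-1=\frac{d+\kappa}{\gamma}\ge\ell\,\frac{1+e^z}{1+z},
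$$
and for fixed $z$ the ratio of the two sides tends to one. The function $(1+e^z)/(1+z)$ is smallest where $ze^z=1$, and its value there is $1/\Omega$. Hence $1/\Psi-1\sim\ell/\Omega$, which gives the first asymptotic formula.

As $\ell\to\infty$, we have $\kappa\ge1/\epsilon-1\to\infty$ uniformly in $\gamma$. Therefore
$$
\Psi(\epsilon)\sim\sup_\gamma\frac\gamma\kappa=\epsilon\,\sup_{y>0}\frac{ye^{-\ell y}}{c}.
$$
On $y\ge\ell^{-1/2}$ the last ratio is uniformly $o(1/\ell)$. On $y<\ell^{-1/2}$ we have $c\to1$ uniformly, and $ye^{-\ell y}$ has maximum $1/(e\ell)$. This gives the second formula. ∎

## Appendix B. Proof of Theorem 4

The system is a chain of stages. In each stage, the windows that start in the middle force the controller to abandon its plan often. This lowers the survival probability seen from the entrance of the stage by a fixed factor.

*Parameters.* Since $\Psi(\epsilon)<\epsilon$, we may assume $\beta<\epsilon$. By Lemma 1, choose $a\in(\epsilon,1)$ with $\Psi(a)<\beta$. Put $r=\epsilon/a$ and $b_j=\epsilon r^j$, and let $J\ge1$ be least with $b_J\le\beta$.

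Set $\tau_0=1$. For $j=0,\dots,J-1$ in turn, we define the parameters of stage $j$, suppressing the index $j$ where possible. Put
$$
b=b_j,\qquad\tau=\tau_j,\qquad\gamma=\beta/b,\qquad d=1-\gamma .
$$
Since $b>\beta>\Psi(a)>a^2>ab$, we have $a<\gamma<1$. For an integer $m\ge1$, let
$$
\rho=(a/\gamma)^{1/m}<1,\qquad \sigma=\Big(1+\frac{\rho^{-1}-1}{d}\Big)^{-1}.
$$
As $m\to\infty$,
$$
\frac\gamma d\,\sigma^m\to\frac\gamma d\Big(\frac a\gamma\Big)^{1/d}=\frac1{\kappa(a,\gamma)} .
$$
The inequality $\gamma/(1+\kappa(a,\gamma))\le\Psi(a)<\gamma b$ shows that this limit is less than $b/(1-b)$. Fix $m$ such that
$$
\frac\gamma d\,\sigma^m\le\frac b{1-b}, \tag{4}
$$
and set $\tau_{j+1}=2\tau+m+1$. None of these choices depends on $N$. Let $N\ge\tau_J$.

*The system.* There are entrance states $e_0,\dots,e_J$ and a route $e_0\xrightarrow{\epsilon,N}e_J$. Stage $j$ has its own states $z_m,\dots,z_0$, a *main path*
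$$
e_{j+1}\xrightarrow{r,\ \tau}z_m\xrightarrow{\rho,\ 1}z_{m-1}\xrightarrow{\rho,\ 1}\cdots\xrightarrow{\rho,\ 1}z_0\xrightarrow{\gamma,\ N-\tau-m}e_j,
$$
and *exits* $z_i\xrightarrow{1,1}e_j$ for $0\le i\le m$.

The main path has length $N$ and survival probability $r\rho^m\gamma=\epsilon$. The same is true of the route from $e_0$. Each $z_i$ reaches an entrance without risk. So $\mathbb Q$ is an $N$-step $\epsilon$-PCIS.

*The bound.* Suppose a policy has recursive level $\beta'>\beta$ on a nonempty $\mathbb P\subseteq\mathbb Q$, and fix $x_0\in\mathbb P$. Call a history *live* if it has positive probability and lies in $\mathbb P$.

**Claim.** After any live history ending in $e_j$, the probability of staying in $\mathbb P$ for $\tau_j$ more steps is at most $b_j$.

For $j=0$ this is immediate. Assume it for some $j<J$, and let $h$ be a live history ending in $e_{j+1}$. Let $h^i$ be its extension along the main path to $z_i$. If $h^i$ is live, let $q_i$ be the conditional probability, given $h^i$, that the policy chooses the main path. Otherwise put $q_i=0$. Define
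$$
A_0=q_0\gamma,\qquad D_0=q_0d,
$$
$$
A_i=q_i\rho A_{i-1},\qquad D_i=q_i(1-\rho+\rho D_{i-1})\qquad(1\le i\le m).
$$

Consider a walk from $z_i$ that uses the probabilities $q_i,\dots,q_0$. It fails before reaching $e_j$ with probability $D_i$. It survives the first step of the last route of the main path with probability $A_i$. It takes an exit with probability $1-A_i-D_i$. Every live continuation of $h^i$ within the stage has the same conditional probability under the policy as under this walk. Continuations that are not live contribute nothing to the probability of staying in $\mathbb P$.

From $z_i$, every path that does not fail reaches $e_j$ within $N-\tau$ steps. If $h^i$ is live, the induction hypothesis and the recursive level therefore give $\beta\le(1-D_i)b$. If it is not live, then $D_i=0$. In both cases
$$
D_i\le d .
$$
Consequently, for $i\ge1$,
$$
D_i\ge q_i\Big(\frac{1-\rho}{d}+\rho\Big)D_{i-1}=\frac{q_i\rho}{\sigma}D_{i-1}.
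$$
Starting from $A_0=(\gamma/d)D_0$, induction on $i$ now gives $A_i\le(\gamma/d)\sigma^iD_i$. By (4),
$$
(1-b)A_m\le bD_m .
$$

Within $\tau+m+1=\tau_{j+1}-\tau$ steps after $h$, a surviving path has either reached $e_j$ through an exit or survived the first step of the last route. So the probability of staying in $\mathbb P$ for $\tau_{j+1}$ steps after $h$ is at most
$$
r\big[A_m+b(1-A_m-D_m)\big]\le rb=b_{j+1}.
$$
This proves the claim.

Since the level is positive, every live history has a live extension. Every cycle in $\mathbb Q$ passes through $e_J$, so some live history ends in $e_J$. As $N\ge\tau_J$, the claim gives $\beta'\le b_J\le\beta$, a contradiction. ∎

## Appendix C. Proof of Theorem 5

Each decision state can now be entered in two ways that call for opposite inputs, and a Markov policy cannot tell them apart.

*Parameters.* We may assume $\beta<\epsilon$. Choose $a$ with $\epsilon<a<\beta/\epsilon$, and put $r=\epsilon/a$ and $\theta=\beta/\epsilon-a\in(0,1)$. Choose $m\ge1$ so that $\eta=(1-\theta)^m$ satisfies $r\eta/(1-r)<\beta$. Define
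$$
b_0=\epsilon,\quad b_{j+1}=r(b_j+\eta),\qquad\tau_0=1,\quad\tau_{j+1}=(m+1)(\tau_j+1).
$$
The sequence $b_j$ decreases to $r\eta/(1-r)$. Fix $J$ with $b_J<\beta$, and let $N\ge\tau_J$.

*The system.* There are states $s,e_0,\dots,e_J$, with routes $s\xrightarrow{1,1}s$ and $e_0\xrightarrow{\epsilon,1}s$. For $0\le j<J$, stage $j$ has its own states $z_0,\dots,z_m$ and $t_1,\dots,t_m$. With $L_i=i(\tau_j+1)<N$, its routes are
$$
e_{j+1}\xrightarrow{r,\ 1}z_m,\qquad z_0\xrightarrow{a,\ 1}s,
$$
$$
z_i\xrightarrow{1,\ 1}z_{i-1},\qquad z_i\xrightarrow{1,\ L_i}e_j,\qquad t_i\xrightarrow{\epsilon,\ N-L_i}z_i\qquad(1\le i\le m).
$$
We call $z_i\to e_j$ a *detour*. One more state $g$ has a single input, which moves to a uniformly chosen state among $g$, $e_J$ and the states $t_i$ of all stages.

From $z_i$, the path to $s$ through $z_0$ succeeds with probability $a$. From $e_{j+1}$ it succeeds with probability $ra=\epsilon$. From $t_i$, taking the detour at $z_i$ survives $N$ steps with probability $\epsilon$. The states $s$ and $e_0$ clearly satisfy Definition 1, and $g$ incurs no risk before reaching a state already checked. So $\mathbb Q$ is an $N$-step $\epsilon$-PCIS.

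*The bound.* Suppose a policy in $\mathrm{MR}$ has recursive level $\beta$ on $\mathbb Q$. The closed loop is a time-inhomogeneous Markov chain. From $x_0=g$, the state $e_J$ and every $t_i$ are occupied with positive probability at every time $k\ge1$. The chain started in any of these states at any such time must therefore survive $N$ steps with probability at least $\beta$.

**Claim.** Started in $e_j$ at any time $k\ge N$, the chain survives $\tau_j$ steps with probability at most $b_j$.

For $j=0$ this is immediate. Assume it for some $j<J$, and start the chain in the state $z_i$ of stage $j$, with $i\ge1$, at a time $k\ge N$. If it declines the detour, one of two things happens.

- It continues to $z_0$ and survives step $i+1\le L_i$ with probability $a$.
- It takes a detour at some $z_{i'}$ with $i'<i$. It then reaches $e_j$ after $i-i'+L_{i'}\le L_i-\tau_j$ steps, and survives the next $\tau_j$ steps with probability at most $b_j<a$.

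So after declining, it survives the $L_i$ steps that begin at time $k$ with probability at most $a$.

Let $p$ be the probability of taking the detour at $z_i$ at time $k$. The window that starts in $t_i$ at time $k-(N-L_i)\ge1$ gives $\beta\le\epsilon(p+a)$. Hence $p\ge\theta$, for every $i\ge1$ and every $k\ge N$.

Now start in $e_{j+1}$ at a time $k\ge N$. The first step is survived with probability $r$. After that, all $m$ detours are declined with probability at most $\eta$. Otherwise $e_j$ is reached within $1+L_m=\tau_{j+1}-\tau_j$ steps of the start. The probability of surviving $\tau_{j+1}$ steps is thus at most $r(\eta+b_j)=b_{j+1}$, which proves the claim.

Applying the claim to $e_J$ at time $N$ gives $\beta\le b_J<\beta$, a contradiction. ∎

## References

[1] Y. Gao, K. H. Johansson, and L. Xie, "Computing probabilistic controlled invariant sets," arXiv:1905.04117, 2019.

[2] A. Abate, M. Prandini, J. Lygeros, and S. Sastry, "Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems," *Automatica*, vol. 44, 2008.

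[3] B. Axelrod, L. P. Kaelbling, and T. Lozano-Pérez, "Provably safe robot navigation with obstacle uncertainty," arXiv:1705.10907, 2017.

[4] K. Hashimoto, S. Kimura, K. Serizawa, J. Ikemoto, Y. Gao, and K. Cai, "Data-driven synthesis of probabilistic controlled invariant sets for linear MDPs," arXiv:2604.02727, 2026.

[5] Z. Wang, H. Jing, C. Kurniawan, A. Chern, and Y. Nakahira, "Myopically verifiable probabilistic certificate for long-term safety," arXiv:2110.13380, 2021.

[6] B. Bordais, D. Busatto-Gaston, S. Guha, and J.-F. Raskin, "Strategy synthesis for global window PCTL," arXiv:2204.14107, 2022.

[7] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

[8] R. Geiselhart, R. H. Gielen, M. Lazar, and F. R. Wirth, "An alternative converse Lyapunov theorem for discrete-time systems," *Systems & Control Letters*, vol. 70, 2014.
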